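\documentclass{llncs}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\At}{\mathit{At}}
\newcommand{\n}{\mbox{{\bf not}}}
\newcommand{\lar}{\leftarrow}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Stable models and finite fields:\\ sharp worst-case estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study the maximum number of stable models of a program with $n$ atoms
and at most $t$ literals per clause, when $t$ is linear in $n$. Let $q>1$
and $t\sim(1-1/q)n/2$. We show that for purely negative programs this
number is at most
$(\prod_{j\geq1}(1-q^{-j})+o(1))\binom{n}{\lfloor n/2\rfloor}$. The bound is
asymptotically attained, for a suitable lower-order term in $t$, if and only
if $q$ is a prime power. For all sufficiently large $q$ the same upper bound
holds for arbitrary normal and disjunctive programs, so it is sharp for them
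at every large prime power. We also give an algorithm that lists the stable
models of tight programs and is worst-case optimal, up to a polynomial
factor, for every $t$.
\end{abstract}

\section{Introduction}

An algorithm that lists the stable models \cite{gl88} of a logic program
needs at least as many steps as there are models. Its best possible
worst-case performance therefore depends on an extremal question: how many
stable models can a program have? In this paper we answer that question
asymptotically for infinitely many restrictions on the length of clauses.

Lonc and Truszczy\'nski \cite{lt02} studied the question for {\em
$t$-programs}, whose clauses have at most $t$ literals, the head included.
Let $s(n,t)$ be the maximum number of stable models of a $t$-program with at
most $n$ atoms. They determined it at the two ends of the range. For $t=2$
it is $\Theta(3^{n/3})$. For $t>n/2$ it is the Sperner bound
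$S_n=\binom{n}{\lfloor n/2\rfloor}$. In both cases they gave algorithms
that are optimal up to a polynomial factor. For $3$-programs and longer
clauses their lower and upper bounds differ, and they named closing such
gaps as their main open question.

Later work narrowed the gaps for fixed $t$. The upper bound for $t=3$ was
improved in \cite{lt06}. Fomin, Gaspers, Lokshtanov and Saurabh
\cite{fgls19} proved the bound $(2-1/t)^n n^{O(1)}$ for minimal transversals
of hypergraphs of rank $t$. This is the same extremal problem as the one for
purely negative $t$-programs. The circuits of Lecomte and Ramakrishnan
\cite{lr26} yield $t$-CNF theories with $2^{n-O(n/t)}$ minimal models.
Gurumukhani et al.\ \cite{gk26} obtained sharp bounds on the number of
minimum-size models of $3$-CNF theories, for sizes up to $n/2$. To our
knowledge, no asymptotically exact value of $s(n,t)$ has been known for
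$3\leq t\leq(1/2-\varepsilon)n$.

Our main results concern $t\sim(1-1/q)n/2$, where $q>1$ is a real number.
Put
\[
\Phi(x)=\prod_{j\geq1}(1-x^j).
\]
We prove that a purely negative $t$-program has at most
$(\Phi(1/q)+o(1))S_n$ stable models. If $q$ is a prime power and
$t\geq(1-1/q)n/2+\sqrt{n\ln n}$, we construct programs that attain the bound.
For example, the maximum for purely negative programs with
$t=\lceil n/4+\sqrt{n\ln n}\,\rceil$ is $(0.28878\ldots+o(1))S_n$. The
disjoint unions used in \cite{lt02} give only $O(S_n/\sqrt n)$ models here.

The construction uses linear algebra over the field with $q$ elements, and
the field cannot be avoided. We show that any sequence of purely negative
programs that attains the bound gives rise to a three-dimensional projective
space of order $q$. So the bound is not attained when $q$ is not a prime
power.

We then allow positive literals. The argument for purely negative programs
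breaks down, because uncertainty about a few atoms can spread through positive
bodies to all the others. Nevertheless, we prove that the same upper bound
holds for all $t$-programs once $q$ exceeds an absolute constant. Hence
\[
s(n,t)=(\Phi(1/q)+o(1))\,S_n
\]
for every sufficiently large prime power $q$ and $t$ as above. The result
extends to disjunctive programs and to minimal models of CNF theories.

We have two results for fixed $t$. For purely negative programs and large
$t$, our inequality improves the base $2-1/t$ to $2-(\pi^2/6-o(1))/t$. For
tight programs and every $t$, we give a listing algorithm whose running time
is the maximum number of stable models in that class, times a polynomial.
This settles the algorithmic part of the question of \cite{lt02} for tight
programs. We do not determine the growth rate of $s(n,t)$ for any fixed
$t\geq3$.

Several ideas we use are classical. The basic inequality combines Lubell's
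random chains \cite{lu66} with Knuth's random descent in a search tree
\cite{kn75}. It is a relative of de Caen's extension of the Moon--Moser
inequality \cite{dc83}. That bases of vector spaces give set systems of
density $\Phi(1/q)$ was exploited, for different Tur\'an problems, by Ellis,
Ivan and Leader \cite{eil24} and by van der Pol, Walsh and Wigal
\cite{pww25}. The listing algorithm extends Berge's method for transversals
\cite{be89} by means of shifting \cite{bd94}.

\section{Preliminaries}
\label{prel}

All programs are propositional, with atoms in a set $\At$ of size $n$. The
size of a program is denoted by $m$. A clause $c$ has a head $h(c)$ (unless
it is a constraint), a positive body $b^+(c)$ and a negative body $b^-(c)$. A
program is {\em purely negative} if all positive bodies are empty. It is {\em
tight} \cite{fa94} if its atoms can be ordered so that the head of each clause
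follows all atoms of its positive body. We write $s^-(n,t)$ and
$s^{\rm ti}(n,t)$ for the analogues of $s(n,t)$ in these two classes. We
abbreviate $W\cup\{v\}$ and $W\setminus\{v\}$ by $W+v$ and $W-v$.

Our upper bounds use only the following property of stable models. An
antichain $\F$ of subsets of $\At$ is {\em $t$-certified} if for every
$M\in\F$ and $v\in M$ there are sets $T_v\subseteq\At\setminus M$ and
$N_v\subseteq M-v$, with $|T_v|+|N_v|\leq t-1$, such that
\begin{equation}
\label{cert}
M'\in\F,\quad N_v\subseteq M',\quad T_v\cap M'=\emptyset
\quad\Longrightarrow\quad v\in M'.
\end{equation}
These sets depend on $M$, which will be clear from the context. If all $N_v$
are empty, $\F$ is {\em negatively} $t$-certified. Both properties pass to
subfamilies.

\begin{proposition}
\label{pcert}
The minimal models of a $t$-CNF theory form a $t$-certified family. So do the
stable models of a normal or disjunctive $t$-program. For a purely negative
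$t$-program the family is negatively $t$-certified.
\end{proposition}
Proof: Let $M$ be a minimal model and $v\in M$. Some clause is false in $M-v$
and true in $M$. Take for $T_v$ its positive literals other than $v$, and for
$N_v$ its negated atoms. Stable models are minimal models of the program read
as a CNF theory. For a purely negative program this theory has no negated
atoms. \hfill$\Box$

\medskip
The {\em weight} of a family is
$\rho=\sum_{M\in\F}\binom{n}{|M|}^{-1}$. Clearly, $|\F|\leq\rho S_n$. We call
a family {\em central} if the sizes of its members differ from $n/2$ by at
most $n^{2/3}$. Only $o(S_n)$ sets have other sizes. So, to prove a bound of
the form $(c+o(1))S_n$, it suffices to bound the weight of nonempty central
families. Finally, we put $\Phi_J(x)=\prod_{j=1}^J(1-x^j)$.

\section{A high-level view of stable model counting}
\label{view}

Let $\F$ be a nonempty antichain of weight $\rho$. A {\em chain} is a
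sequence $M=W_0\subset W_1\subset\cdots\subset W_{n-|M|}=\At$ with $M\in\F$
and $W_j=W_{j-1}+w_j$. We compare two distributions on chains.

For the first, $\mathcal P$, choose $M\in\F$ with probability
$1/(\rho\binom{n}{|M|})$ and add the other atoms in uniformly random order.
Each chain has probability $\rho^{-1}\prod_{j\geq1}|W_j|^{-1}$. Unless stated
otherwise, $\Pr$ and $\E$ refer to $\mathcal P$.

For the second, let $W$ contain a member of $\F$. Let $K(W)$ be the
intersection of all members contained in $W$, and let
$\kappa(W)=|K(W)|/|W|$. Consider the following procedure.

\begin{tabbing}
\quad\=\quad\quad\=\quad\=\kill
$\mathit{descend}(W)$\\
\>(1)\>{\bf while} $W\notin\F$ {\bf do}\\
\>(2)\>\>remove from $W$ a uniformly random atom of $W\setminus K(W)$;\\
\>(3)\>output $W$.
\end{tabbing}

The set in line (2) is nonempty, and $W$ still contains a member after the
removal. Thus $\mathit{descend}(\At)$ traverses a chain from the top. Let
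$\mathcal Q$ be its distribution. Write $\kappa_j=\kappa(W_j)$ and
$S=-\sum_{j\geq1}\ln(1-\kappa_j)$. Every chain can be traversed, because
$w_j\notin M\supseteq K(W_j)$ and $W_j\notin\F$ for $j\geq1$. Its probability
is $\prod_j(|W_j|(1-\kappa_j))^{-1}$. Hence
\begin{equation}
\label{dens}
\mathcal Q=\rho\,e^{S}\,\mathcal P.
\end{equation}

\begin{theorem}
\label{lym}
For every negatively $t$-certified family $\F$,
\[
\sum_{M\in\F}\frac{1}{\binom{n}{|M|}\varphi(|M|)}\leq1,
\qquad\mbox{where}\quad
\varphi(k)=\prod_{j=1}^{n-k}\left(1-\frac{k}{k+j}\cdot
\frac{\binom{n-k-t+1}{j}}{\binom{n-k}{j}}\right),
\]
and $\binom aj=0$ for $a<j$.
\end{theorem}
Proof: Fix $M\in\F$ with $|M|=k$. By (\ref{cert}), an atom $v\in M$ belongs
to $K(W_j)$ whenever $T_v\cap W_j=\emptyset$. So $1-\E[\kappa_j\mid M]$ is at
most the $j$th factor of $\varphi(k)$. Jensen's inequality gives
\[
\E[e^S\mid M]\geq\exp\E[S\mid M]\geq
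\prod_j(1-\E[\kappa_j\mid M])^{-1}\geq1/\varphi(k).
\]
Now sum (\ref{dens}) over all chains. \hfill$\Box$

\begin{corollary}
\label{fixed}
For every $\varepsilon>0$ and every sufficiently large fixed $t$,
$s^-(n,t)=O((2-(\pi^2/6-\varepsilon)/t)^n)$.
\end{corollary}
Proof: At most $2^{n+1}\exp(-2nt^{-2/3})$ sets have size $k$ with
$|k/n-1/2|>t^{-1/3}$, which is within the bound. For the remaining $k$, put
$z=n-k$ and $u=j/z$. For large $t$ we have $z\leq2k$, so
$k/(k+j)\geq1/(1+2u)\geq(1-u)^2$. The ratio of binomial coefficients is
$(1-u)^{t-1}+o(1)$ as $n\to\infty$. Therefore
\[
\frac{\ln\varphi(k)}{z}\leq\int_0^1\ln(1-y^{t+1})\,dy+o(1)
=-\sum_{i\geq1}\frac1{i(i(t+1)+1)}+o(1)\leq-\frac{\pi^2}{6(t+2)}+o(1).
\]
There are at most $2^n\varphi(k)$ models of size $k$, and
$z\geq(1/2-t^{-1/3})n$. The assertion follows. \hfill$\Box$

\medskip
In Sections \ref{neg} and \ref{gen} we fix a real $q>1$, put $x=1/q$, and
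assume that $t=t(n)$ satisfies
\begin{equation}
\label{lin}
t/n\to(1-x)/2.
\end{equation}
For a central $t$-certified family and large $n$, enlarge each $T_v$ to a set
$U_v\subseteq\At\setminus M$ of size exactly $t-1$. Define
\[
C_j=\{v\in M\colon U_v\cap W_j=\emptyset\},\qquad \beta_j=|C_j|/|W_j|.
\]
For fixed $j$, and uniformly in $M$ and $v$,
\begin{equation}
\label{mean}
\Pr[v\in C_j\mid M]=x^j+o(1),\qquad \E[\beta_j\mid M]=x^j+o(1).
\end{equation}

\section{Purely negative programs}
\label{neg}

In this section we prove the following two theorems.

\begin{theorem}
\label{upper}
Assume (\ref{lin}). Then $\limsup s^-(n,t)/S_n\leq\Phi(1/q)$. If $q$ is not a
prime power, the inequality is strict.
\end{theorem}

\begin{theorem}
\label{lower}
If $q$ is a prime power and $t\geq(1-1/q)n/2+\sqrt{n\ln n}$, then
$s^-(n,t)\geq(1-n^{-3})\,\Phi(1/q)\,S_n$.
\end{theorem}

We start with the upper bound. Let $\F$ be central and negatively
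$t$-certified. Then $C_j\subseteq K(W_j)$. By (\ref{dens}), the
Kullback--Leibler divergence of $\mathcal P$ from $\mathcal Q$ is
$\mathrm{KL}=\ln(1/\rho)-\E S\geq0$. For $\kappa,y\in[0,1)$ we have
\[
-\ln(1-\kappa)\geq-\ln(1-y)+\frac{\kappa-y}{1-y}+\frac{(\kappa-y)^2}{2}.
\]
We apply this with $y=x^j$ and use (\ref{mean}). For every fixed $J$ we get
\begin{equation}
\label{stab}
\ln\frac{\Phi_J(x)}{\rho}\geq\mathrm{KL}
+\sum_{j=1}^J\left(\E(\kappa_j-\beta_j)+\tfrac12\E(\kappa_j-x^j)^2\right)-o(1).
\end{equation}
All terms before the $o(1)$ on the right are nonnegative. So
$\limsup\rho\leq\Phi_J(x)$ for every $J$, which proves the first part of
Theorem \ref{upper}.

For the second part, assume that $\rho\to\Phi(x)$ along a sequence of such
families. We will show in three steps that $q$ is a prime power.

\medskip\noindent
{\bf Step 1: a typical set four levels above $\F$.}
Letting first $n$ and then $J$ tend to infinity in (\ref{stab}), we see that
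$\mathrm{KL}\to0$. We also see that, for each fixed $j$, $\kappa_j\to x^j$
and $\kappa_j-\beta_j\to0$ in probability.

Let $W^*$ be the first set of the chain, from the top, with
$\kappa(W^*)>(x^4+x^5)/2$. The value of $\kappa$ does not decrease on the way
down, so $\Pr[W^*=W_4]\to1$. The order of $w_1,\ldots,w_4$ is uniform. Hence,
with probability $1-o(1)$, the set $R=W^*\setminus M$ has four elements and
every $A\subseteq R$ satisfies:
\begin{enumerate}
\item[(i)] $|K(W^*\setminus A)|=(x^{4-|A|}+o(1))|W^*|$;
\item[(ii)] $K(W^*\setminus A)$ differs from
$\{v\in M\colon U_v\cap R\subseteq A\}$ in $o(n)$ atoms.
\end{enumerate}
By Pinsker's inequality the same holds under $\mathcal Q$. The set $W^*$ is
determined by a stopping rule for $\mathit{descend}$. So for each $n$ we can
fix one set $W$ such that, with probability $1-o(1)$, $\mathit{descend}(W)$
removes exactly four atoms, and (i) and (ii) hold with $W^*=W$.

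Call $A\subseteq W$ {\em free} if $W\setminus A$ contains a member of $\F$.
Subsets of free sets are free. If $A$ is free and $v\in W\setminus A$, then
$A+v$ is not free exactly when $v\in K(W\setminus A)$. Each ordering of a
free set of size $i$ is the sequence of the first $i$ removals with
probability at least $|W|^{-i}$. Thus (i) holds for all but $o(n^i)$ free
sets $A$ of size $i\leq4$. Likewise, (ii) holds, with $M=W\setminus R$, for
all but $o(n^4)$ free sets $R$ of size four.

\medskip\noindent
{\bf Step 2: passing to a limit.}
Choose atoms $a_1,a_2,\ldots$ from $W$ uniformly and independently. Call a
finite set of indices free if the corresponding atoms are distinct and form a
free set. This defines a random family of finite subsets of $\mathbb N$. By
compactness, along a subsequence these random families converge in
distribution. Almost surely, the limit family has the following properties.
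\begin{enumerate}
\item[(a)] It contains $\emptyset$, is closed under subsets, and contains no
set of size five.
\item[(b)] For every free $A$, the set
$\mathit{cl}(A)=A\cup\{v\colon A+v\mbox{ is not free}\}$ has asymptotic
density $x^{4-|A|}$ in $\mathbb N$.
\item[(c)] Let $R$ be free, $|R|=4$, $A,B\subseteq R$ and $v\notin R$. If
$A+v$ and $B+v$ are not free, then $(A\cap B)+v$ is not free.
\end{enumerate}
Indeed, (a) and (c) consist of countably many conditions on finitely many
indices each. By (i) and (ii), respectively, each of them fails with
probability tending to zero. For (b), fix $A$ with $|A|\leq4$ and consider
the frequency of $\mathit{cl}(A)$ among the first $N$ other indices. By (i)
and Hoeffding's inequality, the limiting probability that $A$ is free and
this frequency differs from $x^{4-|A|}$ by more than $\varepsilon$ is at most
$2e^{-2\varepsilon^2N}$. The Borel--Cantelli lemma gives (b). We fix one
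family satisfying (a)--(c).

\medskip\noindent
{\bf Step 3: the geometry.}
By (b), every free set extends to a free set of size four. So (c) shows that
adding one element to a free set creates at most one minimal non-free subset.
This property characterizes matroids \cite[Chapter~13]{kv}. Applying the
characterization to finite subsets of $\mathbb N$, we see that the free sets
are the independent sets of a matroid of rank four. Its flats of rank $i$ are
the sets $\mathit{cl}(A)$ with $|A|=i$, and they have density $x^{4-i}$.

Call the parallel classes of non-loops {\em points}. They are pairwise
disjoint and each has density $x^3-x^4$. Therefore a flat of rank $i$ contains
exactly
\[
\frac{x^{4-i}-x^4}{x^3-x^4}=\frac{q^i-1}{q-1}
\]
points. Lines have $q+1$ points, so $q$ is an integer and $q\geq2$. Planes
have $q^2+q+1$ points, so each point of a plane lies on $q+1$ lines of that
plane. A line of the plane that avoids the point meets $q+1$ of these lines,
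that is, all of them. Thus any two coplanar lines meet, and the points and
lines form a finite three-dimensional projective space of order $q$. By the
theorems of Veblen--Young and Wedderburn, every such space is defined over a
field with $q$ elements (see \cite{de68}). So $q$ is a prime power, and
Theorem \ref{upper} is proved.

\medskip
To prove Theorem \ref{lower}, let $d=\lfloor n/2\rfloor$. Assign to the atoms
independent uniformly random vectors in $\mathbb F_q^d$. Let $P$ consist of
all clauses
\[
a\lar\n(b_1),\ldots,\n(b_k),\qquad 0\leq k\leq t-1,
\]
in which the atoms are distinct and the vector of $a$ lies in the span of the
vectors of $b_1,\ldots,b_k$.

Let $Z\subseteq\At$ have $d$ elements. Suppose that its vectors form a basis,
and that every other atom has at most $t-1$ nonzero coordinates in this
basis. Then $M=\At\setminus Z$ is stable. Indeed, the reduct of $P$ with
respect to $M$ contains every atom of $M$ as a fact. By linear independence,
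it contains no atom of $Z$.

The vectors of $Z$ form a basis with probability $\Phi_d(1/q)\geq\Phi(1/q)$.
Given that they do, the coordinates of each other vector are independent and
uniform. By Hoeffding's inequality, at least $t$ of them are nonzero with
probability at most $\exp(-2n\ln n/d)\leq n^{-4}$. So the expected number of
stable models of $P$ is at least $(1-n^{-3})\Phi(1/q)S_n$, and Theorem
\ref{lower} follows.

\section{Tight programs}
\label{tight}

We now turn to algorithms. In this section $t$ is arbitrary.

\begin{theorem}
\label{alg}
There is a deterministic algorithm that lists all stable models of a tight
$t$-program with $n$ atoms and size $m$ in time
$O(t^2m^2\,s^{\rm ti}(n,t))$. On purely negative programs it runs in time
$O(t^2m^2\,s^-(n,t))$.
\end{theorem}

Every listing algorithm needs $s^{\rm ti}(n,t)$, respectively $s^-(n,t)$,
steps on some program of the class. So both bounds are optimal up to a
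polynomial factor. The idea is to keep only those partial solutions that are
themselves stable models of auxiliary programs of the same class.

We may assume that $P$ has no constraints, since they can be checked at the
end. Let $a_1,\ldots,a_n$ be an ordering that witnesses tightness, and let
$V_i=\{a_1,\ldots,a_i\}$. For a set $Q\subseteq P$ of clauses with heads in
$V_i$, let $Q_i$ consist of $Q$ and the following {\em shifted} clauses. For
each $c\in Q$ and $y\in b^-(c)\setminus V_i$, we take the clause with head
$y$, positive body $b^+(c)$ and negative body $(b^-(c)-y)+h(c)$. The programs
$Q_i$ and $Q_i\cup\{a_i\lar\}$ are tight $t$-programs. They are purely
negative if $P$ is. Let $\mathit{keep}(\mathcal L)$ be the set of those
members of $\mathcal L$ that are stable models of one of these two programs,
for the current $i$ and $Q$.

\begin{tabbing}
\quad\=\quad\quad\=\quad\=\quad\=\kill
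$\mathit{list}(P)$\\
\>(1)\>$Q:=\emptyset$;\ \ $\mathcal L:=\{\emptyset\}$;\\
\>(2)\>{\bf for} $i=1$ {\bf to} $n$ {\bf do}\\
\>(3)\>\>$\mathcal L:=\mathit{keep}(\mathcal L\cup\{Y+a_i\colon Y\in\mathcal L\})$;\\
\>(4)\>\>{\bf for every} $c\in P$ with $h(c)=a_i$ {\bf do}\\
\>(5)\>\>\>$Q:=Q\cup\{c\}$;\\
\>(6)\>\>\>$\mathcal L:=\mathit{keep}(\mathcal L\cup\{Y+y\colon Y\in\mathcal L,\ y\in b^-(c)\})$;\\
\>(7)\>output the members of $\mathcal L$ that are stable models of $P$.
\end{tabbing}

\noindent
Proof of Theorem \ref{alg}: The list always has at most $2s^{\rm ti}(n,t)$
members, or $2s^-(n,t)$ in the purely negative case. There are $O(m)$
updates. In each, a member gives $O(t)$ candidates. A candidate is tested,
and inserted into a trie to remove duplicates, in time $O(tm)$. This gives
the time bounds.

For correctness, fix a stable model $M$ of $P$. Call $Y\subseteq M$ {\em
relevant} for $(i,Q)$ if it is minimal among the models of $Q$ that contain
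$M\cap V_i$. For $(0,\emptyset)$ the only relevant set is $\emptyset$, and
for $(n,P)$ it is $M$. We show that each update produces and keeps all sets
relevant for the current pair.

Let $Y$ be relevant. It contains a set $Y'$ that is relevant for the
preceding pair. In line (3), $Y'\cup(M\cap V_i)$ is a model of $Q$, because
$a_i$ occurs in no positive body of $Q$. By minimality it equals $Y$. In line
(6), if $Y'$ satisfies $c$ then $Y=Y'$. Otherwise, since $Y$ and $Y'$ agree on
$V_i$, the set $Y$ contains some $y\in b^-(c)\setminus V_i$. Then $Y'+y$ is a
model of $Q$, so $Y=Y'+y$. In every case $Y$ is a candidate.

It remains to show that $Y$ is a stable model of $Q_i$, with the fact $a_i$
added if $a_i\in Y$. It is a model, since shifting does not change the
classical meaning of a clause. The atoms of $M\cap V_{i-1}$ are derived from
the reduct by the clauses that derive them in $M$. These clauses belong to
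$Q$, and their negative bodies avoid $M\supseteq Y$. Finally, let
$y\in Y\setminus V_i$. By minimality, $Y-y$ violates some $c\in Q$. Then
$b^+(c)\subseteq M\cap V_{i-1}$, $h(c)\notin Y$ and $b^-(c)\cap Y=\{y\}$. So
the corresponding shifted clause derives $y$. \hfill$\Box$

\section{The general case}
\label{gen}

In this section we allow positive literals.

\begin{theorem}
\label{main}
There is a constant $q_0$ such that for every real $q\geq q_0$, and $t$
satisfying (\ref{lin}), every $t$-certified family has at most
$(\Phi(1/q)+o(1))S_n$ members.
\end{theorem}

Together with Proposition \ref{pcert} and Theorem \ref{lower}, this gives the
following result.

\begin{corollary}
Let $q\geq q_0$ be a prime power. Let $t$ satisfy (\ref{lin}) and
$t\geq(1-1/q)n/2+\sqrt{n\ln n}$. Then $s(n,t)=(\Phi(1/q)+o(1))S_n$. The same
formula gives the maximum number of answer sets of a disjunctive $t$-program,
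and of minimal models of a $t$-CNF theory, with $n$ atoms.
\end{corollary}

The new difficulty is that an atom $v\in C_j$ need not belong to $K(W_j)$. A
member of $\F$ inside $W_j$ may omit $v$ if it also omits an atom of $N_v$.
We will show that such members gain little. On the other hand, every atom of
$N_v$ takes a place away from $T_v$, and this causes a larger loss.

Let $\F$ be central and $t$-certified. Put $\gamma=e^{-68}$. Let $\tau$ be a
sufficiently small absolute constant such that $1/\tau$ is an integer, and
let $q_0=\tau^{-4}$. Thus $x\leq\tau^4$. Fix $J\geq2$. We will prove that
$\rho\leq\Phi_J(x)+o(1)$. The constants in $O(\cdot)$ below do not depend on
$\tau$, $x$, $J$ or $n$. The terms $o(1)$ refer to $n\to\infty$ with the
other parameters fixed.

Let $g_j(W)$ be the fraction of $j$-element sets $R\subseteq W$ with
$W\setminus R\in\F$. Then $h(W)=\sum_{j\geq0}g_j(W)$ is the probability of
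meeting $\F$ when the atoms of $W$ are removed in uniformly random order. In
particular, $h(\At)=\rho$, and $h$ vanishes on proper subsets of members of
$\F$. Let $A(W)=\{v\in W\colon W-v\in\F\}$, so that
$g_1(W)=|A(W)|/|W|$.

Direct counting gives $\Pr[W_j=W]=g_j(W)/(\rho\binom{n}{|W|})$. Consequently
\begin{equation}
\label{sym}
\E\,g_L(W_1)=\E\,g_1(W_L),
\end{equation}
where terms beyond the end of the chain are zero. Put
$b_v=2|U_v\setminus T_v|/n$, and note that $b_v\geq2|N_v|/n$. We will use the
quantities
\[
\begin{array}{ll}
b=\E\left[|M|^{-1}\sum_{v\in M}b_v\right],\qquad &
\mu_\ell=\sum_{L>\ell}\E\,g_L(W_1),\\[1mm]
u=\Pr[h(W_1)<\gamma], & \sigma=\Pr[g_1(W_1)<\gamma/2],\\[1mm]
D_j=\E(\beta_j-x^j)^2, & D=D_1+D_2.
\end{array}
\]
We call $W_j$ {\em rich} if $g_j(W_j)\geq(\gamma/4)^j$.

\begin{lemma}
\label{aux}
Let $1\leq j\leq J$ and let $n$ be large.
\begin{enumerate}
\item[(a)] $W_j$ fails to be rich with probability at most $2j\sigma$.
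\item[(b)] If $W_j$ is rich and $v\in C_j$, then
$h(W_j-v)\leq jb_v/g_j(W_j)+o(1)$.
\item[(c)] If $j\geq2$, then every event $\mathcal E$ satisfies
$\E[\beta_j\one_{\mathcal E}]\leq2jx^{j/8}(D+\Pr[\mathcal E])+o(1)$.
\end{enumerate}
\end{lemma}
Proof: (a) The case $j=1$ is immediate. Let $j\geq2$, and condition on
$W_j=W$, where $W$ is not rich. The tuple $(w_1,\ldots,w_j)$ is uniform on
the set $H$ of ordered tuples whose removal from $W$ leaves a member $M$ of
$\F$. Let $H'\subseteq H$ consist of the tuples with
$g_1(M+w_i)\geq\gamma/2$ for all $i$. In such a tuple each coordinate can be
chosen in at least $a=\gamma(|W|-j+1)/2$ ways without leaving $H$. So each
projection of $H'$ along a coordinate has at most $|H|/a$ elements. The
Loomis--Whitney inequality \cite{lw49} gives $|H'|^{j-1}\leq(|H|/a)^j$. Thus
\[
(|H'|/|H|)^{j-1}\leq|H|/a^j\leq(1+o(1))2^{-j},
\]
and $|H'|\leq|H|/2$. Hence the probability in (a) is at most twice the
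probability that $g_1(M+w_i)<\gamma/2$ for some $i\leq j$. The latter is at
most $j\sigma$.

(b) Write $W=W_j$. Remove the atoms of $W-v$ in random order, in consecutive
groups of $j$. Stop after the first group $R$ with $W\setminus R\in\F$. The
current set is then a proper subset of a member, so $\F$ cannot be met later.
During the first $\sqrt n$ removals, each group causes a stop with
conditional probability at least $g_j(W)-o(1)$. So we get beyond these
removals with probability $o(1)$, and the expected number of them that we
perform is at most $j/g_j(W)+o(1)$. Each of them hits $N_v$ with conditional
probability at most $b_v+o(1)$. By (\ref{cert}), $\F$ cannot be met unless
$N_v$ has been hit.

(c) Let $j=2$ and $\varepsilon=x^{1/4}$. Put
$\pi_M=\Pr[\beta_1>\varepsilon\mid M]$. Markov's inequality gives
$\pi_M\leq x/\varepsilon+o(1)$, and Chebyshev's inequality gives
$\E\pi_M\leq4D_1/\varepsilon^2$. If $\beta_2>\varepsilon$, then each of $w_1$
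and $w_2$, taken as the first atom, gives $\beta_1>\varepsilon$. So
$\Pr[\beta_2>\varepsilon]\leq\E\pi_M^2\leq4x^{1/4}D_1+o(1)$. Now use
$\E[\beta_2\one_{\mathcal E}]\leq
\varepsilon\Pr[\mathcal E]+\Pr[\beta_2>\varepsilon]$.

Let $j\geq3$. Choose $v,v'\in M$ uniformly and independently. Let $\xi$ be
the fraction of $\At\setminus M$ that lies outside $U_v\cup U_{v'}$. Then
$0\leq\xi\leq x+o(1)$, and $D_i=\E\xi^i-x^{2i}+o(1)$ for each $i\leq J$. In
particular, $\E(\xi-x^2)=D_1+o(1)$ and $\E(\xi-x^2)^2\leq D_2+o(1)$. Taylor's
formula for $\xi^j$ at the point $x^2$ yields
\[
D_j\leq jx^{2j-2}D_1+\tbinom j2x^{j-2}D_2+o(1)\leq j^2x^{j-2}D+o(1).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{cs}
\E[\beta_j\one_{\mathcal E}]\leq x^j\Pr[\mathcal E]+\sqrt{D_j\Pr[\mathcal E]}.
\end{equation}
Since $(j-2)/2\geq j/8$, the assertion follows. \hfill$\Box$

\medskip
We now prove Theorem \ref{main} in four steps.

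\medskip\noindent
{\bf Step 1: a stopped chain.}
Read from the top, a chain with distribution $\mathcal P$ is a Markov chain.
From $W\notin\F$ it moves to $W-v$ with probability $r_v/|W|$, where
$r_v=h(W-v)/h(W)$. We call the move a {\em drop} if $r_v<\tau$. Let $p$ be
the probability that a drop occurs. Let $G_j$ be the indicator of the event
that no drop occurs on the way from $\At$ to $W_j$.

The sum of $\ln r_v$ over the moves preceding the first drop (over all moves,
if there is no drop) equals $\ln(h(W)/\rho)$ for the set $W$ reached. So it
is at most $\ln(1/\rho)$. Define $\chi(r)=r\ln r$ for $r\geq\tau$, and
$\chi(r)=0$ for $r<\tau$. Taking conditional expectations move by move, we
obtain
\begin{equation}
\label{chain}
\ln\frac1\rho\geq\E\sum_{j\geq1}G_j\,\Gamma(W_j),\qquad\mbox{where}\quad
\Gamma(W)=\frac1{|W|}\sum_{v\in W}\chi(r_v).
\end{equation}

\medskip\noindent
{\bf Step 2: a single move.}
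Put $B_j=C_j$ if $j\leq J$ and $W_j$ is rich, and also if $j=1$ and
$h(W_1)\geq\gamma$. In all other cases put $B_j=\emptyset$. By (\ref{cert}),
$B_j\cap A(W_j)=\emptyset$. With $r_v$ computed at $W_j$, let
\[
\eta_j=\frac1{|W_j|}\sum_{v\in B_j}r_v,\qquad
e_j=\frac{|\{v\in W_j\setminus B_j\colon r_v<\tau\}|}{|W_j|}.
\]
Define $f(\beta)=\max_{1\leq\lambda\leq2}(1+\ln\lambda-\lambda(1-\beta))$.
This function equals $-\ln(1-\beta)$ on $[0,1/2]$ and continues linearly with
slope $2$. Hence $0\leq f(\beta)\leq2\beta$ on $[0,1]$. For $y\leq1/4$ it
exceeds its tangent at $y$ by at least $(\beta-y)^2/32$. We claim that
\begin{equation}
\label{move}
\Gamma(W_j)\geq f\!\left(\frac{|B_j|}{|W_j|}\right)
-\left(2+\ln\frac1\tau\right)\eta_j+\frac{e_j}2
+66\,\frac{g_1(W_j)}{h(W_j)}\,\one_{h(W_j)<\gamma}.
\end{equation}
To see this, take the $\lambda$ that attains the maximum. For $v\in B_j$ use
$\chi(r_v)\geq r_v\ln\tau$. For $v\notin B_j$ use
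$\chi(r_v)\geq r_v(1+\ln\lambda)-\lambda$. The last inequality has a surplus
of at least $1/2$ when $r_v<\tau$. It has a surplus of at least $66r_v$ when
$r_v>1/\gamma$, which is the case if $v\in A(W_j)$ and $h(W_j)<\gamma$.
Averaging over $v$ gives (\ref{move}), because the mean of $r_v$ is $1$.

\medskip\noindent
{\bf Step 3: summing over the moves.}
Put $X=\E\sum_jG_je_j$ and $Z=D+X+u$. Write $\E\sum_j\eta_j=Y+Y'$, where $Y$
collects the contributions of rich sets. Thus $Y'$ comes only from sets $W_1$
that are not rich and satisfy $h(W_1)\geq\gamma$.

The ratio $g_1(W)/h(W)$ is the probability that the move from $W$ is the last
one. So the last term of (\ref{move}) contributes at least $66(u-p)$ to
(\ref{chain}).

By (\ref{mean}), $\E f(\beta_j)\geq-\ln(1-x^j)+D_j/32-o(1)$ for $j\leq J$.
Replacing $f(\beta_j)$ by $G_jf(|B_j|/|W_j|)$ loses at most $2\beta_j$, and
only on the event that a drop occurs or $B_j\neq C_j$. For $j=1$ this event
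has probability at most $p+u$. By (\ref{cs}), which is also valid for $j=1$,
the expected loss is at most $D_1/64+65(p+u)$. For $j\geq2$ we use parts (a)
and (c) of Lemma \ref{aux}. The total expected loss is at most
\[
\sum_{j\geq2}4jx^{j/8}(D+p+2j\sigma)+o(1)=O(\tau)(D+p+\sigma)+o(1).
\]
Substituting into (\ref{chain}), we get
\begin{equation}
\label{total}
\ln\frac{\Phi_J(x)}{\rho}\geq\frac Z{64}-131p
-\left(2+\ln\frac1\tau\right)(Y+Y')-O(\tau)(D+p+\sigma)-o(1).
\end{equation}

\medskip\noindent
{\bf Step 4: the error terms.}
We first show that for every integer $\ell\geq1$,
\begin{equation}
\label{mix}
\mu_\ell\leq2X/\ell+2p.
\end{equation}
Let $L\geq2$ and $v\in A(W_L)$. Since $\F$ is an antichain, $v\in M$ and
$h(W_i-v)=0$ for $i<L$. In particular, the sets $A(W_L)$, $L\geq2$, are
pairwise disjoint subsets of $M$. The member $W_L-v$ contains $N_v$, so by
(\ref{cert}) the set $U_v$ meets $W_L\setminus M$. Given $M$ and $W_L$, it
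therefore meets $W_i$ with probability at least $i/L$. When it does,
$v\notin B_i$, and $v$ is counted in $e_i$. Consider
\[
\Xi=\sum_{L>\ell}\ \sum_{i=L-\ell}^{L-1}
\frac{|\{v\in A(W_L)\colon U_v\cap W_i\neq\emptyset\}|}{|W_L|}.
\]
We have $\Xi\leq\sum_ie_i$ and $\Xi\leq\ell$, so $X\geq\E\Xi-\ell p$. The
mean of $i/L$ over the inner sum is at least $1/2$. By (\ref{sym}),
$\E\Xi\geq\ell\mu_\ell/2$. This proves (\ref{mix}).

If $g_1(W_1)<\gamma/2$ and $h(W_1)\geq\gamma$, then
$\sum_{L\geq2}g_L(W_1)>\gamma/2$. Hence
\[
\sigma\leq u+2\mu_1/\gamma=O(Z+p).
\]

Next, consider the atoms $v\in M$ with $w_1\in U_v\setminus T_v$. Their
expected fraction in $W_1$ is $b+o(1)$. They lie outside $B_1$, and by
(\ref{cert}) they lie outside $A(W_1)$. Those with $r_v<\tau$ are counted in
$e_1$. If $h(W_1)\geq\gamma$, the others form a fraction of at most
$(\tau\gamma)^{-1}\sum_{L\geq2}g_L(W_1)$. Thus
\[
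b\leq p+u+X+\mu_1/(\tau\gamma)+o(1)=O(1/\tau)(Z+p)+o(1).
\]

For a rich set $W_j$ and $v\in C_j$, Lemma \ref{aux}(b) and $h\geq g_j$ give
$r_v\leq j(16/\gamma^2)^jb_v+o(1)$. By (\ref{mean}),
\[
Y\leq\sum_{j\geq1}j(16x/\gamma^2)^j\,b+o(1)=O(\tau^3)(Z+p)+o(1).
\]

The probability of a drop from $W_j$ to some $W_j-v$ with $v\notin B_j$ is at
most $\tau e_j$. For $v\in B_j$ the corresponding probability is at most
$\min(\eta_j,\tau)$. Summing over the position of the first drop, we get
\[
p\leq\tau X+Y+\tau\sigma=O(\tau)(Z+p)+o(1).
\]
As $\tau$ is small, $p=O(\tau)Z+o(1)$.

It remains to bound $Y'$. Let $\ell=1/\tau$ and $v\in C_1$. A random order of
removals from $W_1-v$ meets $\F$ in fewer than $\ell$ steps only if it hits
$N_v$. This has probability at most $\ell b_v+o(1)$. The probability of
meeting $\F$ later, averaged over all $v\in W_1$, is
$\sum_{L>\ell}g_L(W_1)$. Using (\ref{mean}) and (\ref{mix}), we obtain
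\[
Y'\leq(x\ell b+\mu_\ell)/\gamma+o(1)=O(\tau)Z+o(1).
\]

With these estimates, (\ref{total}) becomes
\[
\ln\frac{\Phi_J(x)}{\rho}\geq
\left(\frac1{64}-O\!\left(\tau\ln\frac1\tau\right)\right)Z-o(1).
\]
For small $\tau$ the coefficient of $Z$ is positive. So
$\rho\leq\Phi_J(x)+o(1)$ for every $J$, and Theorem \ref{main} follows.
\hfill$\Box$

\section{Discussion and conclusions}

We determined the asymptotic maximum number of stable models of programs with
clauses of length $(1-1/q)n/2+o(n)$, where the lower-order term is at least
$\sqrt{n\ln n}$. For purely negative programs we did so for every prime power
$q$. For normal and disjunctive programs we did so for every sufficiently
large prime power. In the latter range positive literals, recursion and
disjunction do not change the leading term. One consequence concerns the
general algorithm of \cite{lt02}, which examines $S_n$ permutations. That
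number is within a constant factor of the worst-case number of models already
for clauses of length $n/4+\sqrt{n\ln n}$.

Several questions remain open. Our value of $q_0$ is enormous, and we do not
know whether Theorem \ref{main} holds for all $q\geq2$. When $q$ is not a
prime power, we know that purely negative programs stay below $\Phi(1/q)$,
but not by how much. For fixed $t\geq3$ we have not determined the growth
rate of $s(n,t)$ or of $s^-(n,t)$. In particular, we do not claim that the
constant $\pi^2/6$ in Corollary \ref{fixed} is optimal.

Finally, Theorem \ref{alg} requires tightness, and its algorithm uses
exponential space. The recently announced subexponential algorithm for
counting models of bounded-width CNF theories \cite{oa26}, combined with the
identity of \cite[Theorem~4.1]{cjz26}, would also list the stable models of
tight programs for fixed $t$. Its overhead per model would be $2^{o(n)}$
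rather than polynomial. None of our results depends on that algorithm. We do
not know whether optimality up to a polynomial factor can be achieved in the
presence of unrestricted positive recursion.

\end{document}
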